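\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\hd}[1]{\medskip\noindent{\small\bf #1}.}
\newcommand{\eop}{\hfill$\blacksquare$}
\newcommand{\dlin}{\delta_{\mathrm{lin}}}
\newcommand{\dall}{\delta_{\mathrm{all}}}
\newcommand{\Wk}{\mathcal{W}_\kappa}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\begin{document}

\begin{center}
{\LARGE\bf Worst-Case Limits of Distributed Robust Control of Discrete-Time Multi-Agent Systems with Summed Relative Measurements}
\end{center}
\centerline{Claude. Autonomous unpublished manuscript}
\vskip 0.8cm

{\noindent\small{\bf Abstract}: This paper studies how much norm-bounded, time-varying parameter uncertainty a network of nominally identical, stabilizable, discrete-time linear agents can tolerate. Each agent measures one weighted sum of its relative states, some agents also measure their own states, and messages travel one edge per step. The worst case is taken over undirected graphs whose weight matrix has norm at most $\kappa<1$. Let $\sigma=\kappa/(1+\sqrt{1-\kappa^2})$, and let $A$ be the nominal state matrix. For every agent with $\sigma\rho(A)<1$, the largest uncertainty bound that allows quadratic stabilization by a linear time-invariant protocol is given, within a factor of 9, by two $H_\infty$ norms of single-agent size. This holds even if the protocol is tailored to the graph and differs between agents. Suppose next that the uncertainty channel is controllable and observable, that $\rho(A)=1$, and that the largest Jordan block on the unit circle has size $k$. Then the linear matrix inequality of Li, Duan, Xie and Liu certifies a bound of order $(1-\kappa)^k$, whereas the optimum over all deterministic protocols, nonlinear ones included, has order $(1-\kappa)^{k/2}$. The optimal order is attained without messages, by solving the same inequality with $\sqrt\sigma$ in place of $\kappa$ and giving each agent one memory vector.}

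\section{Introduction}

Agents in a large network are seldom exact copies of one another, and many of them cannot measure their own states. A distributed controller has to absorb the differences between agents while working from relative information. It is therefore useful to know how large these differences may be, and whether a given design comes close to that limit.

Li, Duan, Xie and Liu \cite{LDXL} consider agents with common nominal dynamics and individual norm-bounded uncertainties, controlled through a static gain. Their continuous-time design is lossless for quadratic stability. Their discrete-time design is a linear matrix inequality (LMI) in which the graph enters through a bound $\kappa$ on the eigenvalues of its weight matrix. They note that this LMI is conservative, but do not say by how much. The case of $\kappa$ close to one matters most, since the spectral gap of a bounded-degree network with one grounded node vanishes as the network grows \cite{YSSM}.

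For agents without uncertainty, the effect of the graph is well studied. The consensusability threshold for single-input agents with static gains is found in \cite{YX}, and it is relaxed by a dynamic filter in \cite{GML}. Chebyshev and heavy-ball iterations \cite{GV,Pol} replace a spectral gap by its square root. Memory is used for the same purpose in averaging \cite{OCR}, where one memory slot is optimal within the linear schemes considered in \cite{Sar,YCZ}. A square-root lower bound for distributed optimization is proved in \cite{SBBLM}. The effect of memory on noise attenuation is analyzed for first-order agents in \cite{WLXDZ}. Convexity of linear design under a finite communication speed is established for spatially invariant systems in \cite{BV}.

These works concern nominal thresholds, convergence rates or additive disturbances. They do not give the tolerable parameter uncertainty of a general agent. A limit on that quantity also does not follow from the eigenvalue decomposition of \cite{LDXL}. If agents use different controllers, the closed loop no longer decomposes, and block-diagonal uncertainty can be far less harmful than unstructured uncertainty.

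This paper gives achievable bounds and matching limits for stabilizable agents. Write $\sigma=\kappa/(1+\sqrt{1-\kappa^2})$. Theorem 1 shows that, with one memory vector per agent, the LMI of \cite{LDXL} may be solved at $\sqrt\sigma$ instead of $\kappa$, at the cost of a factor below $\sqrt2$ in the uncertainty bound. Theorem 2 determines the optimal bound for quadratic stabilization by linear protocols within a factor of 9, whenever $\sigma\rho(A)<1$. Theorems 3 and 4 treat arbitrary deterministic protocols, assuming a controllable and observable uncertainty channel. For $\rho(A)=1$ they show that the exponent of $1-\kappa$ in the bound of \cite{LDXL} can be halved, and cannot be reduced further. All limits are worst cases over graphs with a given $\kappa$. They assume that each agent senses its relative states only through the weighted sum that drives the controller of \cite{LDXL}; Remark 1 explains why this assumption is needed.

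Section 2 fixes notation and constructs the graphs used for the limits. Linear protocols are treated in Section 3 and arbitrary protocols in Section 4. Section 5 gives two examples, and Section 6 concludes.

\section{Notation and Graph Theory}

The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $|x|_P^2=x^TPx$. The spectral radius is $\rho(\cdot)$, and $A$ is Schur if $\rho(A)<1$. Inequalities between symmetric matrices refer to definiteness. A transfer matrix is stable if it is bounded and analytic in $|z|>1$. On stacked vectors, $N\times N$ matrices act on the agent index and agent-size matrices act on each agent; identity factors in Kronecker products are omitted. The relation $f\asymp g$ means that $f/g$ lies between two positive constants that depend only on the agent model.

A {\em weight matrix} is a symmetric, entrywise nonnegative matrix $W\in\mathbf R^{N\times N}$ with positive diagonal, a connected graph, and $d_i=1-\sum_jW_{ij}\ge0$. Node $i$ is {\em pinned} if $d_i>0$, and some but not all nodes are required to be pinned. This is the matrix $\widetilde{\mathcal D}$ of \cite{LDXL}. Put $L=I-W$, and let $\dist$ be the graph distance. For $0<\kappa<1$, let $\Wk$ be the set of weight matrices of all sizes with $\|W\|\le\kappa$. For these, the eigenvalues of $L$ lie in $[1-\kappa,1+\kappa]$. Define
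\begin{equation}\label{sig}
\sigma=\sigma(\kappa)=\frac{\kappa}{1+\sqrt{1-\kappa^2}},\quad\text{so that}\quad
\sigma+\frac1\sigma=\frac2\kappa,\quad \sqrt{1-\kappa^2}=\frac{1-\sigma^2}{1+\sigma^2}.
\end{equation}
Note that $1-\sigma\sim\sqrt{2(1-\kappa)}$ as $\kappa\to1$.

\hd{Definition 1} A vector $h\in\mathbf R^N$ is {\em $s$-hidden from node $i$} if every node $j$ with $\dist(i,j)<s$ satisfies $(Lh)_j=0$, and also $h_j=0$ when $j$ is pinned.

\hd{Lemma 1} Let $0<\kappa_0<\kappa$, $\sigma_0=\sigma(\kappa_0)$ and $\ell\ge3$. There is a $W\in\Wk$ whose nodes carry positions $a_j\in\mathbf Z/\ell\mathbf Z$ and signs $\zeta_j\in\{0,\pm1\}$, with exactly $2\ell$ signs nonzero, such that the following holds. Let $\Delta_{ij}\in(-\ell/2,\ell/2]$ represent $a_j-a_i$. Then $|\Delta_{ij}|\le\dist(i,j)$, and for every node $i$ and $1\le s<\ell/2$ the vector
\begin{equation}\label{hid}
h_j=\zeta_j\sigma_0^{\Delta_{ij}}\ \text{ if }|\Delta_{ij}|\le s,\qquad h_j=0\ \text{ otherwise},
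\end{equation}
is $s$-hidden from $i$.

\hd{Proof} Take two rings indexed by $\mathbf Z/\ell\mathbf Z$, with signs $+1$ and $-1$ and edge weights $\kappa_0/2$. At each position add $m\ge2$ nodes of sign $0$, and join each of them to both ring nodes at that position with weight $(1-\kappa_0)/m$. The resulting matrix $W'$ has norm at most $\kappa_0+\sqrt{2/m}$. Its row sums equal one at ring nodes and are below one at the added nodes. Hence $W=\epsilon I+(1-\epsilon)W'$ lies in $\Wk$ for small $\epsilon>0$ and large $m$.

An edge changes the position by at most one, so $|\Delta_{ij}|\le\dist(i,j)$. Let $|\Delta_{ij}|<s$. If $j$ is a ring node, then
$(Lh)_j=(1-\epsilon)h_j\big(1-\frac{\kappa_0}2(\sigma_0+\sigma_0^{-1})\big)=0$.
If $j$ is pinned, then $h_j=0$, and the values at its two neighbors cancel. \eop

\section{Distributed Robust Control by Linear Protocols}

\subsection{Problem Formulation}

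The agents are
\begin{equation}\label{agent}
x_i(t+1)=(A+DF_i(t)E)x_i(t)+Bu_i(t),\qquad \|F_i(t)\|\le\delta,
\end{equation}
where $x_i\in\mathbf R^n$ and all matrices are real. Write $w_i=F_iEx_i$.

\hd{Assumption 1} The pair $(A,B)$ is stabilizable.

\medskip
The measurement $y_i$ of agent $i$ consists of
\begin{equation}\label{xi}
\xi_i=(Lx)_i=\sum_jW_{ij}(x_i-x_j)+d_ix_i,
\end{equation}
together with $x_i$ if $i$ is pinned.

\hd{Definition 2} A {\em protocol} specifies each $u_i(t)$ as a deterministic function of the measurements $y_j(t')$ with $0\le t'\le t-\dist(i,j)$. The function may depend on $i$, $t$ and $W$. A {\em linear protocol} is a finite-dimensional linear time-invariant system from $y$ to $u$ whose zero-state response is a protocol. The closed loop is {\em quadratically stable} if one positive-definite quadratic form in its state decreases strictly for all admissible $F_1,\dots,F_N$.

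\hd{Lemma 2} \cite{SFX,ZDG} For real matrices $A,D,E$ and $\delta>0$, the following are equivalent.
\begin{itemize}
\item[1)] Some $P>0$ satisfies $(A+DFE)^TP(A+DFE)<P$ for all real $F$ with $\|F\|\le\delta$.
\item[2)] $A$ is Schur and $\|E(zI-A)^{-1}D\|_\infty<1/\delta$.
\item[3)] Some $P>0$ satisfies $|Ax+Dw|_P^2-|x|_P^2+|Ex|^2-\delta^{-2}|w|^2<0$ for all $(x,w)\ne0$.
\end{itemize}

Theorem 5 of \cite{LDXL} shows that $u_i=K\xi_i$, with $K=YQ^{-1}$, quadratically stabilizes the network for every $W\in\Wk$ if
\begin{equation}\label{lmi}
\begin{bmatrix}-Q&(AQ+BY)^T&QE^T&Y^T\\
AQ+BY&-Q+\delta^2DD^T+\tau\kappa^2BB^T&0&0\\
EQ&0&-I&0\\ Y&0&0&-\tau I\end{bmatrix}<0 .
\end{equation}
Put $A_K=A+BK$ and $P=Q^{-1}$. By Schur complements, (\ref{lmi}) says that $P>0$, $\tau>0$, and
\begin{equation}\label{diss}
|A_Kx+Dw+Bv|_P^2-|x|_P^2+|Ex|^2-\delta^{-2}|w|^2+\tau^{-1}\big(|Kx|^2-\kappa^{-2}|v|^2\big)<0
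\end{equation}
for all $(x,w,v)\neq0$.

Three uncertainty bounds will be compared, with the conventions $\sup\emptyset=0$ and $1/0=\infty$:
\begin{align*}
\delta_0(\kappa)&=\sup\{\delta:\text{(\ref{lmi}) is feasible}\},\\
\dlin(\kappa)&=\inf_{W\in\Wk}\sup\{\delta:\text{some linear protocol gives quadratic stability}\},\\
\dall(\kappa)&=\inf_{W\in\Wk}\sup\{\delta:\text{some protocol keeps every trajectory of (\ref{agent}) bounded}\}.
\end{align*}
Clearly $\delta_0\le\dlin\le\dall$. In the last two, the protocol is chosen after the graph.

\hd{Remark 1} Suppose instead that agents could use each difference $x_i-x_j$ separately and knew a spanning tree with a pinned root. Let the root apply $Kx_i$ and every other agent apply $K(x_i-x_{\mathrm{parent}(i)})$. The closed loop is then block triangular and tolerates the same uncertainty as a single agent. The limits below therefore measure the cost of sensing through the sum (\ref{xi}). They hold although messages of any size are allowed.

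\subsection{Protocols with Local Memory}

The first protocol uses the same signal as the controller of \cite{LDXL} and sends no messages.

\hd{Algorithm 1}
\begin{itemize}
\item[1)] Choose $r\in(\sigma,1)$. Solve (\ref{lmi}) with $r$ in place of $\kappa$, and set $K=YQ^{-1}$.
\item[2)] With $\alpha=(1-r^2)/\sqrt{1-\kappa^2}$, let each agent run
\begin{equation}\label{mem}
u_i=\alpha K\xi_i-r^2K\eta_i,\qquad \eta_i(t+1)=A_K\eta_i(t)+Bu_i(t).
\end{equation}
\end{itemize}

\hd{Theorem 1} Suppose that step 1) is feasible with the bound $\delta$. Then, for every $W\in\Wk$, the protocol (\ref{mem}) gives quadratic stability with the bound
$$\delta\sqrt{\frac{r^2-\sigma^2}{r^2(1-\sigma^2)}}.$$
In particular, the choice $r=\sqrt\sigma$ achieves every bound below $\delta_0(\sqrt\sigma)/\sqrt{1+\sigma}$.

\hd{Proof} Regard $w$ as an input and diagonalize $L$ orthogonally. By Lemma 2, it suffices to show that the subsystem of each eigenvalue $\lambda\in[1-\kappa,1+\kappa]$ is Schur, and to bound its norm from $w$ to $Ex$. In the state $X=(x,\,x-\eta)$, this subsystem is
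$$X(t+1)=(I_2\otimes A_K-J\otimes BK)X+(b\otimes D)w,\qquad Ex=(c^T\otimes E)X,$$
where
$$J=\begin{bmatrix}\vartheta&-r^2\\1&0\end{bmatrix},\quad \vartheta=1+r^2-\alpha\lambda,\quad b=\begin{bmatrix}1\\1\end{bmatrix},\quad c=\begin{bmatrix}1\\0\end{bmatrix}.$$
The matrix $H=\left[\begin{smallmatrix}1&-\vartheta/2\\-\vartheta/2&r^2\end{smallmatrix}\right]$ satisfies $J^THJ=r^2H$ and $b^THb=\alpha\lambda$. Let $g=\sqrt{1-\kappa^2}$. Since $\lambda/g+g/\lambda\le2/g$, (\ref{sig}) gives
$$4r^2-\vartheta^2=\alpha\lambda\Big[2(1+r^2)-(1-r^2)\Big(\frac\lambda g+\frac g\lambda\Big)\Big]\ge4\alpha\lambda\,\frac{r^2-\sigma^2}{1-\sigma^2}.$$
Thus $H>0$, and
\begin{equation}\label{loss}
(b^THb)(c^TH^{-1}c)=\frac{4r^2\alpha\lambda}{4r^2-\vartheta^2}\le\frac{r^2(1-\sigma^2)}{r^2-\sigma^2}.
\end{equation}

The matrix $\tilde J=H^{1/2}JH^{-1/2}$ is $r$ times an orthogonal matrix. Apply (\ref{diss}), with $r$ in place of $\kappa$, to the two components of $\tilde X=(H^{1/2}\otimes I)X$, taking $v=-(\tilde J\otimes K)\tilde X$. When the two inequalities are added, the terms in $\tau^{-1}$ cancel. By Lemma 2, the system
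$$(I_2\otimes A_K-\tilde J\otimes BK,\ I_2\otimes D,\ I_2\otimes E)$$
is Schur and has norm below $1/\delta$. The subsystem is obtained from it by the input map $H^{1/2}b\otimes I$ and the output map $c^TH^{-1/2}\otimes I$. The claim now follows from (\ref{loss}). \eop

\hd{Remark 2} For $A=B=1$ and $K=-1$, (\ref{mem}) is the heavy-ball iteration \cite{Pol}. For a general agent, the proof shows that the memory acts as a second copy of the agent, coupled to the first by a nonsymmetric matrix. This resembles the lifting of Markov chains \cite{DHN}. The LMI covers such a coupling precisely because it treats the graph as a norm-bounded uncertainty, which is the source of conservatism identified in \cite{LDXL}.

\subsection{The Optimal Bound for Linear Protocols}

Three lemmas are needed. The first is classical.

\hd{Lemma 3} \cite[Section V.4]{SNF}, \cite{ZDG} A stable real rational matrix $\Psi$ has a stable {\em outer factor} $O$, with $O^*O=\Psi^*\Psi$ on the unit circle, that is maximal in the following sense. If $\tilde O$ is stable and $\tilde O^*\tilde O\le\Psi^*\Psi$ almost everywhere on the circle, then $\tilde O(z)^*\tilde O(z)\le O(z)^*O(z)$ for $|z|>1$. If $\Psi^*\Psi>0$ on the circle, then $O$ can be taken real rational and square, with a stable inverse.

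\medskip
The second is the real full-block case of the matrix cube theorem \cite{BEN}. Its short proof is recalled.

\hd{Lemma 4} Let $M_0$ be symmetric. Suppose that $M_0+\sum_i(G_i^TF_iH_i+H_i^TF_i^TG_i)>0$ for all real $F_i$ with $\|F_i\|\le\delta$, and put $\delta'=2\delta/\pi$. Then there are $\mu_i>0$ such that
$M_0>\sum_i(\delta'^2\mu_i^{-1}G_i^TG_i+\mu_iH_i^TH_i)$.

\hd{Proof} The matrices $M_0$ that satisfy the conclusion form an open convex set. If $M_0$ is outside it, separation gives a nonzero $Z\ge0$ with
$$\tr ZM_0\le2\delta'\sum_i\sqrt{\tr(G_iZG_i^T)\,\tr(H_iZH_i^T)}.$$
Centered jointly Gaussian scalars satisfy $\mathbb E|a||b|\ge\frac2\pi(\mathbb E|a|^2\,\mathbb E|b|^2)^{1/2}$. The same holds for vectors, because $|a|\ge\sum_j(\mathbb Ea_j^2)^{1/2}|a_j|/(\mathbb E|a|^2)^{1/2}$. Let $g$ be centered Gaussian with covariance $Z$. The hypothesis gives $g^TM_0g>2\delta\sum_i|G_ig||H_ig|$ almost surely, and taking expectations yields a contradiction. \eop

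\medskip
The third lemma holds for every protocol. It says that an agent cannot react to a hidden perturbation.

\hd{Lemma 5} Let $h$ be $s$-hidden from $i$. Consider two runs of one protocol that agree up to time $t_0$ and whose states at time $t_0+1$ differ by $h\otimes f$. Suppose that in both runs every agent obeys $x_j(t_0+l+1)=A_lx_j(t_0+l)+Bu_j(t_0+l)$ for $1\le l<s$. Then, for $1\le l\le s$, the inputs $u_i(t_0+l)$ agree, and the states $x_i(t_0+l)$ differ by $h_iA_{l-1}\cdots A_1f$.

\hd{Proof} It is shown by induction on $l$ that the states $x_j(t_0+l)$ differ by $h_jA_{l-1}\cdots A_1f$ whenever $\dist(i,j)\le s-l+1$. This is true for $l=1$. Suppose that it holds up to $l$. By Definition 1, the measurements $y_{j'}(t_0+l')$ then agree for $1\le l'\le l$ and $\dist(i,j')\le s-l'$. If $\dist(i,j)\le s-l$, these include all measurements after time $t_0$ on which $u_j(t_0+l)$ can depend. So these inputs agree, which gives the statement for $l+1$ when $l<s$. \eop

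\medskip
Suppose that $\sigma\rho(A)<1$. For a gain $K$ with $A_K$ Schur, let
$$T_K=E(zI-A_K)^{-1}D,\qquad \Psi_K=E(zI-A_K)^{-1}B,$$
and let $O_K$ be the outer factor of $\Psi_K$. Define
\begin{equation}\label{Gam}
\gamma_K=\|T_K\|_\infty,\qquad
\beta_K=\sup_{|z|\ge1/\sigma}\|O_K(z)K(zI-A)^{-1}D\|,\qquad
\Gamma=\inf_K(\gamma_K+3\beta_K).
\end{equation}
Here $\gamma_K$ is the norm achieved by an agent that knows its state. The term $\beta_K$ will turn out to be the cost of estimating that state through the network.

\hd{Algorithm 2}
\begin{itemize}
\item[1)] Choose such a $K$ and $\epsilon>0$. Let $O_\epsilon$ be the square outer factor of $\left[\begin{smallmatrix}\Psi_K\\ \epsilon I\end{smallmatrix}\right]$, with minimal realization $(A_o,B_o,C_o,D_o)$. Let $\bar x_i$ consist of $x_i$ and the state of $O_\epsilon$ driven by $Kx_i$. The matrices of this cascade are
$$\bar A=\begin{bmatrix}A&0\\B_oK&A_o\end{bmatrix},\quad \bar B=\begin{bmatrix}B\\0\end{bmatrix},\quad \bar D=\begin{bmatrix}D\\0\end{bmatrix},\quad \bar C=\begin{bmatrix}D_oK&C_o\end{bmatrix}.$$
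Agent $i$ does not know $\bar x_i$, but it obtains $\bar\xi_i=(L\bar x)_i$ by driving $O_\epsilon$ with $K\xi_i$.
\item[2)] Let $c_s(\lambda)=\mathsf T_s((1-\lambda)/\kappa)/\mathsf T_s(1/\kappa)$, where $\mathsf T_s$ is the Chebyshev polynomial of degree $s$. Since $c_s(0)=1$, the quotient $g_s=(c_s-c_{s+1})/\lambda$ is a polynomial of degree $s$. Choose an integer $M\ge1$ and run
\begin{equation}\label{obs}
\begin{aligned}
\hat x(t)&=c_M(L)\bar A^M\hat x(t-M)+\sum_{s=0}^{M-1}g_s(L)\bar A^s\bar\xi(t-s)+\sum_{s=1}^Mc_s(L)\bar A^{s-1}\bar Bu(t-s),\\
u_i&=O_\epsilon^{-1}\bar C\hat x_i .
\end{aligned}
\end{equation}
\end{itemize}
In (\ref{obs}), a signal delayed by $s$ steps is multiplied by a polynomial in $L$ of degree at most $s$. For each $f\in\{\hat x,\bar\xi,u\}$, let each agent store its components of $L^jf(t-s)$ for $1\le s\le M$ and $0\le j\le s$. These shift registers are updated by one exchange with the neighbors per step, and they forget their initial contents after $M$ steps. Hence (\ref{obs}) is a linear protocol. Its coefficients do not depend on $W$.

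\hd{Theorem 2} Suppose that Assumption 1 holds and $\sigma\rho(A)<1$. Then
\begin{equation}\label{nine}
\frac1\Gamma\le\dlin(\kappa)\le\frac9\Gamma .
\end{equation}
For each $\delta<1/\Gamma$, one protocol from Algorithm 2 works for all $W\in\Wk$. Moreover, (\ref{nine}) remains true with $\gamma_K+3\beta_K$ in place of $\Gamma$, for any stabilizing $K$ with $\gamma_K\le1.05\inf_{K'}\gamma_{K'}$.

\hd{Proof} (Lower bound) Regard $w$ as an input. Since $L$ is invertible, any initial state of the local filters is consistent with $\bar\xi=L\bar x$. Put $e=\bar x-\hat x$ and $v=u-Kx$. Substituting $\bar Bu(t)=\bar x(t+1)-\bar A\bar x(t)-\bar Dw(t)$ into (\ref{obs}) and telescoping gives
\begin{equation}\label{err}
e(t)=c_M(L)\bar A^Me(t-M)+\sum_{s=1}^Mc_s(L)\bar A^{s-1}\bar Dw(t-s).
\end{equation}
Furthermore, $v=-O_\epsilon^{-1}\bar Ce$ and $x(t+1)=A_Kx+Bv+Dw$. For an eigenvalue $\lambda=1-\kappa\cos\phi$ of $L$,
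\begin{equation}\label{cheb}
c_s(\lambda)=(2-b_s)\sigma^s\cos s\phi,\qquad b_s=\frac{2\sigma^{2s}}{1+\sigma^{2s}}=1-\tanh\Big(s\ln\frac1\sigma\Big).
\end{equation}
Because $\sigma\rho(\bar A)<1$, large $M$ satisfies $2(\sigma\rho(\bar A))^M<1$. For such $M$ and $w=0$, the signals $e$, $v$, $x$ and all controller states decay in turn. So the nominal closed loop is Schur.

Write $q^\epsilon(z)=O_\epsilon(z)K(zI-A)^{-1}D=\sum_{s\ge1}q_s^\epsilon z^{-s}$, where $q^\epsilon_s=\bar C\bar A^{s-1}\bar D$. By (\ref{err}), the transfer matrix from $w$ to $Ex$ at the eigenvalue $\lambda$ is
$$T_K-\Psi_KO_\epsilon^{-1}\sum_{s\ge1}p_s(\lambda)q^\epsilon_sz^{-s},$$
where $p_s=c_s$ for $s\le M$ and $p_{s+M}=c_Mp_s$. Here $\|\Psi_KO_\epsilon^{-1}\|_\infty\le1$ and $|p_s(\lambda)|\le2^{1+s/M}\sigma^s$. Therefore replacing every $p_s$ by $c_s$ changes the norm by an amount that tends to zero as $M\to\infty$, uniformly in $\lambda$.

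Let $\beta^\epsilon=\sup_{|z|\ge1/\sigma}\|q^\epsilon(z)\|$. The function
$$\sum_{s\ge1}\sigma^s\cos(s\phi)\,q_s^\epsilon z^{-s}=\tfrac12\big[q^\epsilon(ze^{\mathrm i\phi}/\sigma)+q^\epsilon(ze^{-\mathrm i\phi}/\sigma)\big]$$
has $H_\infty$ norm at most $\beta^\epsilon$. The sequence $(b_s)_{s\ge0}$ is convex, tends to zero, and has $b_0=1$. Hence the $b_{|s|}$ are the Fourier coefficients of a probability density \cite[Section I.4]{Kat}, and multiplying coefficients by $b_s$ does not increase the norm. By (\ref{cheb}), $\|\sum_sc_s(\lambda)q_s^\epsilon z^{-s}\|_\infty\le3\beta^\epsilon$.

By Montel's theorem, $O_\epsilon$ converges to a stable $\tilde O$ along a sequence $\epsilon\to0$, uniformly on $|z|\ge1/\sigma$. Every vector polynomial $f$ in $z^{-1}$ satisfies $\|\tilde Of\|_2\le\lim\|O_\epsilon f\|_2=\|\Psi_Kf\|_2$. Multiplication by powers of $z$ extends this to trigonometric polynomials, so $\tilde O^*\tilde O\le\Psi_K^*\Psi_K$ almost everywhere. Lemma 3 gives $\lim\beta^\epsilon\le\beta_K$. Thus, if $\delta<1/\Gamma$, suitable $K$, $\epsilon$ and $M$ make the closed-loop norm less than $1/\delta$ for all $W\in\Wk$. Lemma 2 gives quadratic stability.

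\medskip
(Upper bound) Let $0<\delta<\dlin(\kappa)$. Then every $W\in\Wk$ has a quadratically stabilizing linear protocol.

{\em Step 1: some gain satisfies $\gamma_K<1/\delta$.} Take one such closed loop. Minimize its Lyapunov function over all state components other than $x_1$, and call the result $V(x_1)$. The minimizer is linear in $x_1$, so the input of agent 1 at the minimizer has the form $Kx_1$. One step from the minimizer gives $V((A_K+DFE)x_1)<V(x_1)$ for $x_1\ne0$ and $\|F\|\le\delta$. The claim follows from Lemma 2.

Now fix any stabilizing $K$, and put $C=\gamma_K+\pi/(2\delta)$. Steps 2--4 show that $\beta_K\le C$.

{\em Step 2: a scaled norm bound.} Take $W$ from Lemma 1, with a quadratically stabilizing linear protocol. Let the closed-loop matrix be $\mathcal A+\sum_i\mathcal D_iF_i\mathcal E_i$, with Lyapunov matrix $\mathcal P$. Apply Lemma 4 to
$$M_0=\begin{bmatrix}\mathcal P&\mathcal A^T\mathcal P\\ \mathcal P\mathcal A&\mathcal P\end{bmatrix},\quad G_i=\begin{bmatrix}0&\mathcal D_i^T\mathcal P\end{bmatrix},\quad H_i=\begin{bmatrix}\mathcal E_i&0\end{bmatrix}.$$
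Its conclusion is the bounded real inequality for $\|\Lambda T\Lambda^{-1}\|_\infty<\pi/(2\delta)$, where $\Lambda=\diag(\sqrt{\mu_i})$ and $T$ is the transfer matrix from $w$ to $Ex$.

Let $R$ be the transfer matrix from $w$ to $v=u-Kx$, so that $T=T_K+\Psi_KR$. Put $S=O_KR=\sum_{s\ge1}S_sz^{-s}$. The scaling $\Lambda$ commutes with $T_K$, $\Psi_K$ and $O_K$. Consequently,
\begin{equation}\label{Sb}
\|\Lambda S\Lambda^{-1}\|_\infty=\|\Lambda T\Lambda^{-1}-T_K\|_\infty\le C.
\end{equation}

{\em Step 3: the response to hidden vectors.} Write $q(z)=O_K(z)K(zI-A)^{-1}D=\sum_{s\ge1}q_sz^{-s}$. Let $h$ be $s$-hidden from $i$, and apply the impulse $w(0)=h\otimes f$. Comparison with the zero run in Lemma 5 gives $v_i(l)=-h_iKA^{l-1}Df$ for $1\le l\le s$. Hence
\begin{equation}\label{Sh}
\big(S_s(h\otimes f)\big)_i=-h_iq_sf .
\end{equation}
If $\dist(i,j)>s$, the $j$-th unit vector is $s$-hidden from $i$. So the block $(S_s)_{ij}$ vanishes when $|\Delta_{ij}|>s$.

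{\em Step 4: removing the scaling.} Fix $|z|=1$ and an integer $M<\ell/(2\pi)$. Define a block matrix $\Phi(\omega)$ by
$$\Phi(\omega)_{ij}=\sum_{s=1}^M\Big(1-\frac s{M+1}\Big)z^{-s}\,\omega^{\,s+\Delta_{ij}}(S_s)_{ij}.$$
By Step 3, $\Phi$ is a polynomial in $\omega$ of degree at most $2M$.

If $\omega^\ell=1$, then $\omega^{\Delta_{ij}}=\omega^{a_j-a_i}$. In that case $\Phi(\omega)$ is the Fej\'er mean of $S$ at $z/\omega$, conjugated by the unitary matrix $\diag(\omega^{a_j})$, which commutes with $\Lambda$. Thus $\|\Lambda\Phi(\omega)\Lambda^{-1}\|\le C$ by (\ref{Sb}). Every point of the unit circle is within arc length $\pi/\ell$ of such an $\omega$. Bernstein's inequality for the derivative of a polynomial, followed by the maximum principle, gives
$$\|\Lambda\Phi(\omega)\Lambda^{-1}\|\le\frac{C}{1-2\pi M/\ell},\qquad|\omega|\le1 .$$

Take $\omega=\sigma_0$, and use (\ref{Sh}) in each block row with the vector (\ref{hid}). This yields
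$$\Phi(\sigma_0)(\zeta\otimes f)=-\zeta\otimes q^{(M)}f,\qquad q^{(M)}=\sum_{s=1}^M\Big(1-\frac s{M+1}\Big)\Big(\frac{\sigma_0}z\Big)^sq_s .$$
Therefore $\Lambda\Phi(\sigma_0)\Lambda^{-1}$ maps $\Lambda\zeta\otimes f$ to $-\Lambda\zeta\otimes q^{(M)}f$, and
$$\|q^{(M)}\|\le\frac C{1-2\pi M/\ell}.$$
The left side depends neither on the protocol nor on $\ell$. Letting $\ell\to\infty$, then $M\to\infty$, and then $\kappa_0\to\kappa$ gives $\|q(z/\sigma)\|\le C$ for $|z|=1$. By the maximum principle, $\beta_K\le C$.

It follows that $\gamma_K+3\beta_K\le4\gamma_K+3\pi/(2\delta)$ for every stabilizing $K$. This is less than $9/\delta$ when $\gamma_K\le1.05/\delta$. Together with Step 1, it proves both forms of the upper bound. \eop

\hd{Remark 3} The factor 9 does not depend on the agent, its dimension, or $\kappa$. Within this factor, knowledge of the graph and agent-specific design bring no gain in the worst case. Step 4 uses an analytic conjugation in the manner of Combes and Thomas \cite{CT}. It is needed because nothing is known about $\Lambda$, whose entries may differ by arbitrarily large factors.

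\section{Distributed Robust Control by Arbitrary Protocols}

This section allows nonlinear and time-varying protocols, and asks only for bounded trajectories.

\hd{Assumption 2} The pair $(A,D)$ is controllable and the pair $(E,A)$ is observable.

\hd{Lemma 6} Let $G=EA_{s-1}\cdots A_1D$, where $A_l=A+DF(l)E$ and $\|F(l)\|\le\delta$. Let $\mathcal S$ be a set of $\nu\ge1$ nodes. Suppose that each $i\in\mathcal S$ has a vector $h^i$ that is $s$-hidden from $i$, vanishes outside $\mathcal S$, and satisfies $\max_j|h^i_j|\le1$ and $|h_i^i|\ge\theta$. If
\begin{equation}\label{adv}
\delta\theta\|G\|>2\nu^2,
\end{equation}
then (\ref{agent}) has an unbounded trajectory under every protocol.

\hd{Proof} Choose a unit vector $f$ with $|Gf|=\|G\|$. Suppose that a run has been fixed up to time $t_0$, with $R=\min_{i\in\mathcal S}|Ex_i(t_0)|>0$. For $a\in\{0,1,\dots,\nu\}^{\mathcal S}$, put
$$w(t_0)=\frac{\delta R}{\nu^2}\sum_{i\in\mathcal S}a_i\,h^i\otimes f .$$
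Then $|w_j(t_0)|\le\delta|Ex_j(t_0)|$ for all $j$, so $w(t_0)$ is produced by admissible matrices $F_j(t_0)$. At time $t_0+l$, $1\le l<s$, give every agent the uncertainty $F(l)$.

Fix $i\in\mathcal S$ and all entries of $a$ except $a_i$. By Lemma 5, the $\nu+1$ possible values of $Ex_i(t_0+s)$ are at least $d=\delta R\theta\|G\|/\nu^2$ apart. At most one of them has norm below $d/2$. Hence $|Ex_i(t_0+s)|<d/2$ for at most a fraction $1/(\nu+1)$ of all $a$. As $\mathcal S$ has only $\nu$ nodes, some $a$ gives
$$\min_{i\in\mathcal S}|Ex_i(t_0+s)|\ge\frac{\delta\theta\|G\|}{2\nu^2}\,R .$$
Start from any state with $R>0$ and repeat. By (\ref{adv}), the trajectory grows geometrically. \eop

\hd{Theorem 3} Suppose that Assumption 2 holds. Let $\|F(t)\|\le\delta$ and $\Pi_t=(A+DF(t)E)\cdots(A+DF(1)E)$. If $\limsup_t\|\Pi_t\|^{1/t}>1/\sigma$, then $\dall(\kappa)\le\delta$.

\hd{Proof} Choose $\kappa_0<\kappa$ so that the growth rate exceeds $1/\sigma_0$. By Assumption 2, $\|\Pi_t\|$ is at most a constant times $\max_{0\le a,b<n}\|EA^a\Pi_tA^bD\|$. Since $F=0$ is admissible, there are matrices $G$ as in Lemma 6 for which $\sigma_0^s\|G\|$ grows exponentially along a sequence $s\to\infty$. Use Lemma 1 with $\ell=2s+1$. Let $\mathcal S$ be the set of nodes with nonzero sign, and let $h^i$ be $\sigma_0^s$ times the vector (\ref{hid}). Then $\nu=4s+2$ and $\theta=\sigma_0^s$, so (\ref{adv}) holds for some $s$. \eop

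\medskip
From now on, $\rho=\rho(A)\ge1$, and $k$ is the size of the largest Jordan block of $A$ whose eigenvalue has modulus $\rho$.

\hd{Lemma 7} Under Assumption 2, there is a $c>0$ such that, for every small $\delta>0$, some sequence with $\|F(t)\|\le\delta$ satisfies $\limsup_t\|\Pi_t\|^{1/t}\ge\rho(1+c\delta^{1/k})$.

\hd{Proof} Dividing $A$ and $D$ by $\rho$ reduces the claim to $\rho=1$. Let $\mu=e^{\mathrm i\omega}$ be an eigenvalue with a block of size $k$.

Let $k\ge2$. By Assumption 2, some entry of $E(zI-A)^{-1}D$ satisfies $g(z)\sim g_0(z-\mu)^{-k}$ with $g_0\ne0$. Take a constant $F$ whose only nonzero entry, $f=\pm\delta$, closes the loop around $g$. The solutions of $fg(z)=1$ are eigenvalues of $A+DFE$. They include $z=\mu+(fg_0)^{1/k}(1+o(1))$ for all $k$ values of the root. The two signs of $f$ give $2k$ equally spaced directions, and one of these is within $\pi/4$ of the direction of $\mu$. This proves the claim.

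Let $k=1$. By observability, for each $\phi$ there is a bounded real solution $x^0$ of $x(t+1)=Ax(t)$ with $|Ex^0(t)|\ge|\cos(\omega t+\phi)|$. Call $t$ good if $|\cos(\omega t+\phi)|\ge c_0$. One can choose $\phi$ and $c_0>0$ so that any $2n$ consecutive times include at most one that is not good. Indeed, if $\omega/\pi$ is rational, choose $\phi$ so that the periodic sequence never vanishes. Otherwise, use
$$0<|\sin\omega(t-t')|\le|\cos(\omega t+\phi)|+|\cos(\omega t'+\phi)|,\qquad 0<|t-t'|<2n.$$
So one half of each window of length $2n$ consists of good times.

By controllability, inputs $w=O(\eta)$ on that half steer $x(t+1)=Ax+Dw$ from the solution $x^0$ to the solution $(1+\eta)x^0$, with $x-x^0=O(\eta)$ on the way. The constants are the same for all windows. If $\eta$ is a small enough multiple of $\delta$, then $|Ex|\ge c_0/2$ and $|w|\le\delta|Ex|$ at these times, so $w$ is produced by admissible $F(t)$. Repeating this, with rescaling, multiplies the solution by $1+\eta$ every $2n$ steps. \eop

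\hd{Theorem 4} Suppose that Assumptions 1 and 2 hold and $\rho\ge1$.
\begin{itemize}
\item[1)] If $\sigma\rho\ge1$, then $\dall(\kappa)=0$. As $\sigma\rho\uparrow1$,
$$\dlin(\kappa)\asymp\dall(\kappa)\asymp(1-\sigma\rho)^k .$$
\item[2)] If $\kappa\rho\ge1$, then $\delta_0(\kappa)=0$. If $\rho=1$, then as $\kappa\uparrow1$,
$$\delta_0(\kappa)\asymp(1-\kappa)^k,\qquad\dall(\kappa)\asymp(1-\kappa)^{k/2},$$
and Algorithm 1 with $r=\sqrt\sigma$ attains the order $(1-\kappa)^{k/2}$.
\end{itemize}

\hd{Proof} 1) By Theorem 3 and Lemma 7, $\dall(\kappa)\le\delta$ for every small $\delta$ with $\sigma\rho(1+c\delta^{1/k})>1$. This gives the first claim and the upper bound. For a fixed stabilizing $K$, the Jordan form of $A$ gives $\beta_K=O((1-\sigma\rho)^{-k})$. The lower bound then follows from Theorem 2.

2) Suppose that (\ref{lmi}) holds. Setting $v=\pm\kappa Kx$ in (\ref{diss}) shows that both $A_\pm=A_K\pm\kappa BK$ satisfy condition 3) of Lemma 2 with the same $P$. The state matrices with this property form a convex set that is symmetric about zero. This set contains
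$$\tfrac{1+\kappa}2A_--\tfrac{1-\kappa}2A_+=\kappa A .$$
Hence $\kappa\rho<1$ and $\delta\|E(zI-\kappa A)^{-1}D\|_\infty<1$. If $\rho=1$, then $E(zI-A)^{-1}D$ has a pole $\mu$ of order $k$ on the unit circle. Evaluating at $z=\mu$ gives $\delta_0(\kappa)=O((1-\kappa)^k)$.

For the reverse bound, let $\rho=1$ and $\eta=1-\kappa^2$. It is shown first that, for a constant $c_1\in(0,1]$, all small $\eta$ and $\epsilon=c_1\eta$, there is a matrix $Q$ with
\begin{equation}\label{Q}
(1+\epsilon)AQA^T\le Q+\eta BB^T,\qquad Q\ge I+2BB^T,\qquad\|Q\|=O(\epsilon^{2-2k}).
\end{equation}
The construction uses a discounted Gramian, as in low-gain design \cite{ZLD}. Feasibility of (\ref{lmi}) does not depend on the state coordinates. So take $A=\diag(A_u,A_s)$, where $A_u$ has its eigenvalues on the unit circle and $A_s$ is Schur, and split $B$ accordingly. Then $(A_u,B_u)$ is controllable, and $BB^T\ge\diag(\frac12B_uB_u^T,-B_sB_s^T)$. With $U=(A_u^T)^{-1}$, put
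$$Q_u=\frac\eta2\sum_{t\ge1}(1+\epsilon)^{-t}(U^t)^TB_uB_u^TU^t .$$
Then $(1+\epsilon)A_uQ_uA_u^T=Q_u+\frac\eta2B_uB_u^T$. Also $\|Q_u\|=O(\eta\epsilon^{1-2k})$, because $\|U^t\|=O(t^{k-1})$.

By controllability, grouping $n$ consecutive terms gives $x^TQ_ux\ge c_2\eta\sum_{t\ge1}(1+\epsilon)^{-t}|U^tx|^2$. The eigenvalues of $U^t$ have modulus one, so the Cayley--Hamilton theorem gives $|x|\le2^n\max_{1\le j\le n}|U^{jt}x|$. Square this, sum over $1\le t\le1/\epsilon$, and use $(1+\epsilon)^{-jt}\ge e^{-n}$. The result is $Q_u\ge c_3(\eta/\epsilon)I$, where $c_2,c_3>0$ do not depend on $\epsilon\in(0,1]$.

Let $b=1+2\|B\|^2$ and $c_1=\min\{1,c_3/b\}$. Fix $Q_s\ge bI$ with $A_sQ_sA_s^T<Q_s$. Then $Q=\diag(Q_u,Q_s)$ satisfies (\ref{Q}) for small $\eta$.

Now set
$$\tau=\frac{\epsilon}{4\|E\|^2\|Q\|},\qquad\delta^2=\frac{\tau\epsilon}{4\|D\|^2},\qquad Z=Q-\frac{\delta^2}\tau DD^T-\kappa^2BB^T,$$
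and $K=-B^T(Z+BB^T)^{-1}A$. By (\ref{Q}), $Z>0$ and $Z+BB^T\ge(1-\epsilon/4)(1+\epsilon)AQA^T$. Therefore
\begin{align*}
A_K^TZ^{-1}A_K+K^TK+\tau E^TE&=A^T(Z+BB^T)^{-1}A+\tau E^TE\\
&\le\Big[\frac1{(1-\epsilon/4)(1+\epsilon)}+\frac\epsilon4\Big]Q^{-1}<Q^{-1}.
\end{align*}
By Schur complements, the triple $(\tau Q,\tau KQ,\tau)$ solves (\ref{lmi}). Since $\delta=\epsilon/(4\|D\|\|E\|\|Q\|^{1/2})$, it follows that $\delta_0(\kappa)\asymp(1-\kappa)^k$.

Finally, $1-\sqrt\sigma\asymp1-\sigma\asymp(1-\kappa)^{1/2}$. The remaining claims follow from part 1) and Theorem 1. \eop

\hd{Remark 4} Under the hypotheses of Theorem 4 with $\rho=1$, the bound of \cite{LDXL} can be improved by a factor of order $(1-\kappa)^{-k/2}$. Local memory suffices for this, and messages, nonlinearity and knowledge of the graph add at most a constant factor in the worst case. For $\rho>1$ and $\sigma\rho<1\le\kappa\rho$, the LMI is infeasible for every $\delta$, while Algorithm 2 tolerates an uncertainty that does not depend on the number of agents.

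\section{Examples}

\hd{Example 1} Let $A=a\ge1$ and $B=D=E=1$. The proof of Theorem 4 shows that (\ref{lmi}) requires $\delta<1-a\kappa$. Conversely, with $K=-a$, (\ref{diss}) is solvable when $(1+a^2/\tau)(\delta^2+\tau\kappa^2)<1$, and the minimum of the left side over $\tau$ is $(\delta+a\kappa)^2$. Hence $\delta_0(\kappa)=\max\{0,1-a\kappa\}$.

For $a\sigma<1$, the same gain has $\gamma_K=1$, $O_K=1$ and $\beta_K=a\sigma/(1-a\sigma)$. Theorem 2, and Theorem 3 with a constant $F$, give
$$\frac{1-a\sigma}{1+2a\sigma}\le\dlin(\kappa)\le\dall(\kappa)\le\frac{1-a\sigma}{\sigma}.$$
Take $\kappa=0.9999$. For $a=1$, the LMI allows $\delta<10^{-4}$, Algorithm 1 allows $\delta=4.9\times10^{-3}$, and $\dall<1.5\times10^{-2}$. For $a=1.01$, the LMI is infeasible, Algorithm 2 allows $\delta=1.3\times10^{-3}$, and $\dall<4.3\times10^{-3}$.

\hd{Example 2} Up to a logarithmic factor, the limit already appears on a ring with one pinned node. Consider double integrators with an uncertain stiffness,
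$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=D=\begin{bmatrix}0\\1\end{bmatrix},\qquad E=\begin{bmatrix}1&0\end{bmatrix},$$
for which $k=2$. Place $N=2s+1$ agents on a ring with edge weights $1/3$, and pin node $0$ with $d_0=1/6$. Then $W\ge-I/2$ and $x^TLx=\frac13\sum_j(x_{j+1}-x_j)^2+\frac16x_0^2$, so $1-\|W\|\asymp N^{-2}$. By Theorem 4, the LMI certifies a bound of order $N^{-4}$, and Algorithm 1 achieves order $N^{-2}$.

For $0<|i|\le s$, label the nodes by the integers $i-s,\dots,i+s$ and put $h^i_j=j/N$. This vector is $s$-hidden from $i$. Lemma 6 applies to the unpinned nodes, with $\nu=N-1$ and $\theta=1/N$. The constant choice $F=\delta$ gives
$$G=\frac{(1+\sqrt\delta)^{s-1}-(1-\sqrt\delta)^{s-1}}{2\sqrt\delta}.$$
For $\sqrt\delta=10\ln N/N$, the numerator is $N^{5+o(1)}$, so (\ref{adv}) holds for large $N$. On a large ring, therefore, no protocol tolerates $\delta=100\,(\ln N)^2/N^2$.

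\section{Conclusion}

For stabilizable agents with summed relative measurements and $\sigma\rho(A)<1$, the worst-case uncertainty bound for quadratic stabilization by linear protocols has been determined within a factor of 9. For such agents with $\rho(A)=1$ and a controllable and observable uncertainty channel, local memory has been shown to halve the exponent of $1-\kappa$ in the bound of \cite{LDXL}, and no deterministic protocol does better in the worst case over graphs. The factor 9 is not claimed to be sharp, and the constants for nonlinear protocols depend on the agent. It is left open whether those constants can be made universal, and whether the logarithm in Example 2 can be removed.

\end{document}
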